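# Which Factorization Machine Is Easier to Optimize? A Landscape Answer with Sharp Width Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conventional factorization machine (FM) models feature interactions by a low-rank positive semi-definite (PSD) matrix with its diagonal removed. Lin et al. argued that the PSD constraint makes training harder and proposed an improved model, iFM, without it. We compare the expected losses of the two models, each on its own Gaussian targets of fixed rank $k$ in dimension $d$, and find that the global geometry favors the PSD model. With high probability, FM has no spurious local minimum and no spurious valley at any width $r\ge k$. In contrast, iFM has spurious valleys at every width up to $(1/2-o(1))d$, and $2^{(1-o(1))d}$ of them at width $d/4$. We also determine exactly the width at which FM becomes free of spurious solutions for all PSD targets with a given random column space. It is $4k-3$.

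## 1 Introduction

A factorization machine [14] predicts the label of an instance $x\in\mathbb R^d$ by
$$y=x^\top w+x^\top\mathcal P(X)x ,$$
where $X$ is a symmetric low-rank matrix and $\mathcal P$ sets the diagonal to zero. The conventional FM of width $r$ takes $X=UU^\top$ with $U\in\mathbb R^{d\times r}$. The iFM of Lin et al. [11] replaces $UU^\top$ by $UV^\top$, which amounts to $X=(UV^\top+VU^\top)/2$. One argument given for iFM is that it can represent negative interactions. The other is that the decoupled factors are easier to optimize.

The second argument concerns conditioning and the scale of the initialization. Our key question is global: can the training of either model get stuck, and how much width is needed to prevent it?

Existing theory does not settle this. Low-rank factorization under the full Frobenius loss has no spurious local minimum [1]. The strongest extensions of this fact [18, 13, 12] need strong convexity or a restricted lower isometry, which fails here because $\mathcal P(e_je_j^\top)=0$. The landscape theorems for matrix completion [5, 4, 2] allow missing entries, but they add a penalty on large rows and depend on the condition number. The FM objective itself also arises in minimum residual factor analysis [7] and in graph embedding. For the latter, Fiori et al. [3] state a local convergence result and report that random initialization works in their experience.

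In this work we obtain the following picture.

| Model | Target | Spurious valleys |
|---|---|---|
| iFM | Gaussian factors | persist until $r=(1/2-o(1))d$ |
| FM | Gaussian factor | absent for every $r\ge k$ |
| FM | worst target with a random column space | disappear exactly at $r=4k-3$ |
| FM | worst target of rank two | disappear exactly at $r=d-1$ |

The first two rows are the ensembles of the synthetic experiments in [11]. The positive results for FM need no row penalty. They also exclude spurious local minima for every level of weight decay, including zero.

Section 2 sets up the two losses. Section 3 presents the main results and the lemmas behind them. Section 4 gives explicit examples and Section 5 concludes. The longer proofs are in the appendix.

## 2 A Revisit of the Two Losses

Suppose $x$ has independent coordinates with zero mean and unit variance, and $y=x^\top w^*+x^\top\mathcal P(L)x$. The monomials $x_i$ and $x_ix_j$, $i<j$, are orthonormal. The expected square loss is therefore $\|w-w^*\|^2+2\ell(X)$, where
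$$\ell(X)\triangleq\|\mathcal P(L-X)\|_F^2 .$$
The linear part decouples. With weight decay $\gamma\ge0$, the two objectives are
$$f_\gamma(U)=\ell(UU^\top)+2\gamma\|U\|_F^2,\qquad g_\gamma(U,V)=\ell\Big(\frac{UV^\top+VU^\top}{2}\Big)+\gamma(\|U\|_F^2+\|V\|_F^2).$$
We only consider widths at which the target $L$ is representable, so the minimum at $\gamma=0$ is zero.

Without weight decay these functions are not coercive. A model can spend a column on a single feature $j$, fit row $j$ of $L$, and let $X_{jj}$ diverge at no cost. This is an extreme form of the Heywood case of factor analysis [8]. Unattained infima and local minima at infinity are known in other factorization problems [6, 9], and specially designed masks can create exponentially many spurious minima [17]. To account for solutions at infinity we use spurious valleys [16].

**Definition 1.** A *spurious valley* of $f_0$ is a connected component of a set $\{f_0<c\}$ on which $\inf f_0>0$. The same definition applies to $g_0$. A *second-order point* has zero gradient and PSD Hessian. FM is *benign* at width $r$ if $f_0$ has no spurious valley and, for every $\gamma\ge0$, every second-order point of $f_\gamma$ is a global minimizer.

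The second requirement implies the first, by the next lemma.

**Lemma 2.** *For all sufficiently small $\gamma>0$, a spurious valley of $f_0$ contains a local minimizer of $f_\gamma$ that is not global. The same holds for $g_0$ and $g_\gamma$.*

*Proof.* Fix a point of the valley. For small $\gamma$ we have $f_\gamma<c$ there, while $f_\gamma\ge c$ on the boundary of the valley. Since $f_\gamma$ is coercive, its minimum over the closure is attained inside the valley. This minimum stays bounded away from zero as $\gamma\to0$, whereas $\min f_\gamma=O(\gamma)$. ∎

## 3 Main Results

In the probabilistic statements, $k$ and $\alpha$ are fixed and $d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one, and $\tilde O$ hides powers of $\log d$. A Gaussian matrix has independent standard normal entries, and $z_j^\top$ is row $j$ of $Z$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the Hadamard product, $\mathcal D(s)$ for the diagonal matrix with diagonal $s$, and $\bar J=[d]\setminus J$.

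### 3.1 Limitation of the Improved FM

**Theorem 3.** *Let $L=(U^*V^{*\top}+V^*U^{*\top})/2$ with independent Gaussian $U^*,V^*\in\mathbb R^{d\times k}$. Fix $\alpha\in(0,1/2)$ and put $n=\lceil(1-\alpha)d/2\rceil$. W.h.p., for every $k\le r\le(1/2-\alpha)d$, the loss $g_0$ has at least $\frac12\binom nr^2$ disjoint spurious valleys with the following properties.*

1. *Throughout the valley, $g_0=\big((1-2r/d)^2+o(1)\big)\,g_0(0,0)$.*
2. *Gradient flow started in the valley stays there and tends to infinity.*
3. *No update of $U$ alone or of $V$ alone can leave the valley without increasing $g_0$.*

*Conversely, $g_0$ has no spurious valley when $2r\ge d-1$.*

For $r=o(d)$, these valleys are asymptotically no better than ignoring all interactions. Property 3 covers alternating least squares and every monotone form of alternating gradient descent. By Lemma 2, a small weight decay places a spurious local minimum in each valley.

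The valleys come from a sign test, which decides whether a diverging diagonal entry is pulled back or pushed further out. Let $\mathcal M_q$ denote the manifold of PSD matrices of rank $q$ indexed by $\bar J$.

**Lemma 4.** *Let $J\subset[d]$ be nonempty and $\sigma\in\{\pm1\}^J$. Let $Y_0$ be a strict local minimizer of $\|\mathcal P(L_{\bar J\bar J}-Y)\|_F^2$ on $\mathcal M_q$. Put $R_0=\mathcal P(L_{\bar J\bar J}-Y_0)$ and $b_j=L_{\bar Jj}$, and suppose*
$$\sigma_j\,b_j^\top R_0b_j<0\qquad\text{for all }j\in J. \tag{1}$$
*Let $p_+=q+\#\{j:\sigma_j=1\}$ and $p_-=\#\{j:\sigma_j=-1\}$. If $(p_+,p_-)=(r,0)$, then $f_0$ has a spurious valley. If $(p_+,p_-)=(r,r)$, then $g_0$ has one.*

*The valley contains no critical point. It can be chosen so that, throughout it, the loss is arbitrarily close to $\|R_0\|_F^2$, the block $X_{\bar J\bar J}$ is arbitrarily close to $Y_0$, and $|X_{jj}|$ is arbitrarily large for $j\in J$.*

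### 3.2 Benign Landscape of the Conventional FM

**Theorem 5.** *Let $L=ZZ^\top$ with Gaussian $Z\in\mathbb R^{d\times k}$. W.h.p., FM is benign at all widths $r\ge k$ simultaneously.*

Theorem 5 is our key result. For $\gamma>0$ the function $f_\gamma$ is a coercive polynomial. The Łojasiewicz and center-stable manifold theorems then show that gradient flow converges to a global minimizer from almost every starting point.

The proof shows that a sign condition like (1) is also necessary for a spurious solution. For $U\in\mathbb R^{d\times r}$ define
$$X=UU^\top,\qquad R=\mathcal P(L-X)-\gamma I,\qquad D=X+R-L .$$
The matrix $D$ is diagonal, with entries $D_j$. Put
$$\lambda=\lambda_{\max}(R),\qquad\delta=-\min_jD_j,\qquad J=\{j:D_j\ge\lambda\}.$$

**Lemma 6.** *Let $L\succeq0$ have rank $k\le r$, and let $U$ be a second-order point of $f_\gamma$ that is not a global minimizer. Then $RU=0$, $\operatorname{rank}U=r$, and $R$ has eigenvalues of both signs. Moreover $R\succeq-\delta I$ and*
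$$|J|\ge r-k+1,\qquad (LRL)_{jj}\le0\quad\text{for all }j\in J. \tag{2}$$

We next show that $R$ is nearly PSD, which makes (2) very restrictive. This needs a condition on the column space only.

**Definition 7.** A subspace of $\mathbb R^d$ is *$(\alpha,\epsilon)$-spread* if $\|x\|_\infty^2\le\epsilon\|x_G\|^2$ for all its vectors $x$ and all $G\subset[d]$ with $|G|\ge\alpha d/4$.

**Theorem 8.** *For each $\alpha\in(0,1)$ there is a constant $C$ such that the following holds. In the setting of Lemma 6, suppose the range of $L$ is $(\alpha,\epsilon)$-spread, $d\ge C$, $d\epsilon^4\le1/C$ and $r\le(1-\alpha)d$. Let $S=\{j:D_j>2\delta/\alpha\}$. Then:*

- *(a) $|S|\le(1+\alpha/2)r$.*
- *(b) If $v$ is a unit eigenvector of $R$ with eigenvalue $\mu>0$, then $D_j^2v_j^2\le C\epsilon\delta^3/\mu$ for $j\in S$.*
- *(c) $\gamma\le\delta\le8\epsilon\lambda$.*
- *(d) A unit eigenvector $v$ of $R$ with eigenvalue $\lambda$ satisfies $\|Lv\|\ge\lambda/2$ and $|(Lv)_j|\le C\epsilon^2\lambda$ for $j\in J$.*

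The constant does not depend on $k$, on $\gamma$ or on the condition number. A random subspace has $\epsilon=\tilde O(1/d)$. So a spurious solution forces a unit vector in the range of $L$ to have $r-k+1$ coordinates of size $\tilde O(d^{-2})$, whereas a typical coordinate has size $d^{-1/2}$.

### 3.3 The Exact Width Threshold

Counting how many coordinates can be this small gives a threshold, and Lemma 4 shows that it is attained.

**Theorem 9.** *Let $Z\in\mathbb R^{d\times k}$ be Gaussian and consider the targets $L=Z\Sigma Z^\top$ with $\Sigma\succ0$.*

- *(a) Fix $\alpha\in(0,1)$. W.h.p., FM is benign simultaneously for all $\Sigma\succ0$ and all $4k-3\le r\le(1-\alpha)d$.*
- *(b) Let $k\ge2$. If $k\le r\le4k-5$, then w.h.p. there is a $\Sigma\succ0$ for which $f_0$ has a spurious valley. If $r=4k-4$, this holds with probability bounded away from zero.*

The matrix $\Sigma$ in part (b) depends on $Z$, so there is no conflict with Theorem 5.

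## 4 Examples

Lemma 6 settles rank one without randomness. If $L=zz^\top$ and $\gamma=0$, then
$$(LRL)_{jj}=z_j^2\langle R,L-X\rangle=z_j^2\|R\|_F^2 .$$
By (2), every second-order point of $f_0$ is global as soon as $z$ has fewer than $r$ zero entries. In rank two, some assumption on the target is needed at almost every width.

**Proposition 10.** *For every $2\le r\le d-2$ there is a PSD target of rank two for which $f_0$ has a spurious valley. For $r\ge d-1$, FM is benign for every PSD target of rank at most $r$.*

*Proof.* Take three unit vectors in the plane at mutual angles of $120^\circ$. Let $L=ZZ^\top$, where the rows of $Z$ are the first vector, the second vector, $r$ copies of the third, and zeros. Let $J$ index the $r$ copies, and take $q=0$ and $\sigma_j=1$. Then $R_0=-\frac12(e_1e_2^\top+e_2e_1^\top)$ and $b_j=-\frac12(e_1+e_2)$. Hence $b_j^\top R_0b_j=-1/4$ and Lemma 4 applies.

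For the second claim, Lemma 6 gives $2\le\operatorname{rank}R\le d-r$ at any non-global second-order point. ∎

## 5 Conclusion

Removing the diagonal lets a factorization machine waste columns on single features. For a Gaussian PSD target, FM can always reclaim them. For a Gaussian indefinite target, iFM can lose all its columns in this way until the width is about $d/2$. The additional targets that iFM represents thus come with a worse global landscape.

Our results concern the expected loss. They do not give a sample complexity, and they do not say that a particular initialization of iFM enters a valley.

## Appendix A: Preliminary

**Gaussian rows.** Let $Z$ be Gaussian with a fixed number of columns. The following hold w.h.p.

- $\max_j\|z_j\|^2=O(\log d)$.
- The empirical moments of the rows, up to order eight, are within $\tilde O(d^{-1/2})$ of the Gaussian moments. This remains true after deleting any bounded number of rows.
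- Empirical frequencies are within $o(1)$ of Gaussian probabilities, uniformly over sets defined by one polynomial inequality of degree at most two. This is the Vapnik–Chervonenkis theorem.

In particular, for every unit vector $a$, at most $\alpha d/8$ rows have $|z_j^\top a|\le\alpha/10$. So $\|(Za)_G\|^2\ge\alpha^3d/800$ whenever $|G|\ge\alpha d/4$. Hence the range of $Z$ is $(\alpha,\epsilon)$-spread with $\epsilon=O(\log d/d)$.

**Hadamard squares.** Let $\Pi$ be an orthogonal projector with all $\Pi_{ii}\le\epsilon$, for instance the projector onto an $(\alpha,\epsilon)$-spread subspace. Let $Q=I-\Pi$. The diagonal of $Q\mathcal D(\nu)Q$ is $(Q\circ Q)\nu$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, every row of $Q\circ Q-I$ has $\ell_1$ norm at most $3\epsilon$. For $\epsilon\le1/6$, the matrix $Q\circ Q$ is therefore invertible and
$$\|(Q\circ Q)^{-1}b-b\|_\infty\le6\epsilon\|b\|_\infty. \tag{3}$$

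**Inertia.** If a principal block of a symmetric matrix is invertible, the inertia of the matrix is the sum of the inertias of that block and its Schur complement.

## Appendix B: Proof of Lemma 4

Let $\mathcal X$ be the set of symmetric matrices with at most $p_+$ positive and at most $p_-$ negative eigenvalues. It is exactly the set of matrices $X$ produced by the model. For iFM this follows from $X=A_+A_+^\top-A_-A_-^\top$, where $A_\pm=(U\pm V)/2$.

We introduce coordinates that extend to infinity. Let $\xi=(s,A,B,Y)$, where $s\in\mathbb R^J$, $A$ is symmetric with zero diagonal, $B\in\mathbb R^{\bar J\times J}$ and $Y\in\mathcal M_q$. Put $T=\mathcal D(s)(I+A\mathcal D(s))^{-1}$. When all $s_j\ne0$, define
$$X(\xi)=\begin{pmatrix}\mathcal D(s)^{-1}+A&B^\top\\ B&Y+BTB^\top\end{pmatrix}.$$
The inverse of the upper left block is $T$, so the Schur complement is $Y$. The loss $\ell(X(\xi))$ equals
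$$\Psi(\xi)=\|A-\mathcal P(L_{JJ})\|_F^2+2\|B-L_{\bar JJ}\|_F^2+\|\mathcal P(L_{\bar J\bar J}-Y-BTB^\top)\|_F^2 .$$
This function is smooth in a full neighborhood of $\xi_0=(0,\mathcal P(L_{JJ}),L_{\bar JJ},Y_0)$. We have $\Psi(\xi_0)=\|R_0\|_F^2>0$ and $\partial_{s_j}\Psi(\xi_0)=-2b_j^\top R_0b_j$.

Choose $\rho>0$ and a compact neighborhood $\mathcal N$ of the last three coordinates of $\xi_0$, and put
$$\mathcal K=\{s:0\le\sigma_js_j\le\rho\text{ for all }j\}\times\mathcal N .$$
By (1), we can take them so small that $\sigma_j\partial_{s_j}\Psi>0$ and $\rho\|A\|<1/2$ on $\mathcal K$, and $\xi_0$ is the unique minimizer on $\{0\}\times\mathcal N$. Then $\xi_0$ is the unique minimizer on $\mathcal K$. Hence there is $c>\Psi(\xi_0)$ such that $\Psi\ge c$ at all points of $\mathcal K$ where some $\sigma_js_j=\rho$ or $(A,B,Y)\in\partial\mathcal N$. Define the nonempty set
$$\mathcal T=\{X(\xi):\xi\in\mathcal K,\ \text{all }s_j\ne0,\ \Psi(\xi)<c\}.$$
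Its elements have exactly $p_+$ positive and $p_-$ negative eigenvalues.

The set $\mathcal T$ is open in $\mathcal X$. Indeed, if $X'\in\mathcal X$ is close to $X(\xi)\in\mathcal T$, its Schur complement is close to $Y$ and, by the inertia formula, is PSD of rank at most $q$. It therefore lies in $\mathcal M_q$, and $X'=X(\xi')$ with $\xi'$ close to the interior point $\xi$ of $\mathcal K$.

The set $\mathcal T$ is also closed in $\mathcal X\cap\{\ell<c\}$. Along a convergent sequence, $s_j=1/X_{jj}$ stays away from zero, and $\mathcal K$ is compact.

The preimage of $\mathcal T$ in parameter space is thus a nonempty union of components of the sublevel set. The loss there lies between $\|R_0\|_F^2$ and $c$, so each component is a spurious valley. At these parameters $X$ has maximal rank, so the parametrization is a submersion onto the fixed-rank manifold. Since $\partial_{s_j}\Psi\ne0$, there is no critical point. Shrinking $\mathcal N$, $\rho$ and $c-\Psi(\xi_0)$ gives the remaining claims. ∎

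## Appendix C: Proof of Theorem 3

The matrix $Z=[U^*+V^*,\,U^*-V^*]/\sqrt2$ is Gaussian. After rescaling, $L=Z\Omega Z^\top$ with $\Omega=\operatorname{diag}(I_k,-I_k)$. Choose $\theta>0$ such that $\Pr(z^\top\Omega z>\theta\|z\|^2)>(1-\alpha)/2$. W.h.p. both sets
$$N_\pm=\{j:\pm z_j^\top\Omega z_j>\theta\|z_j\|^2\}$$
have at least $n$ elements.

By symmetry, the second moment matrices of $z$ conditioned on the two events are $\operatorname{diag}(aI_k,bI_k)$ and $\operatorname{diag}(bI_k,aI_k)$. Since $\|z\|$ is independent of its direction, $a+b=2$. So w.h.p. the empirical second moment matrices over $N_+$ and $N_-$ add up to $2I+o(1)$.

Fix such a $Z$. Choose $r$-subsets $J_\pm\subset N_\pm$ uniformly and put $J=J_+\cup J_-$. The matrix $\sum_{j\in J}z_jz_j^\top$ has mean $2rI+o(d)$. Its entries have variance $O(d)$, because the empirical fourth moments are bounded. By Chebyshev's inequality, at least half of the choices satisfy
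$$\Gamma\triangleq\sum_{i\notin J}z_iz_i^\top=(d-2r)I+o(d),$$
uniformly in $r$.

For such a choice take $q=0$, so that $R_0=\mathcal P(L_{\bar J\bar J})$. For $j\in J$,
$$b_j^\top R_0b_j=z_j^\top\Omega\Gamma\Omega\Gamma\Omega z_j-\sum_{i\notin J}L_{ii}L_{ij}^2=(d-2r)^2z_j^\top\Omega z_j+o(d^2)\|z_j\|^2,$$
since the sum is $\tilde O(d)\|z_j\|^2$. As $d-2r\ge2\alpha d$, this is positive on $J_+$ and negative on $J_-$. Lemma 4 applies with $\sigma_j=\mp1$ on $J_\pm$. We choose each valley so that $|X_{jj}|>1$ exactly for $j\in J$, which makes the valleys disjoint.

Property 1 follows from $\|R_0\|_F^2=2k(d-2r)^2+o(d^2)$ and $g_0(0,0)=2kd^2+o(d^2)$.

For property 2, the flow exists for all time because the integral of its squared speed is at most the initial loss. It stays in its component. A finite limit point would be a critical point in the valley, and there is none.

For property 3, $g_0$ is convex in each factor separately. The whole segment of a non-increasing update therefore lies in the sublevel set.

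Finally, let $2r\ge d-1$ and $\gamma>0$. At a local minimizer of $g_\gamma$, put $E=\mathcal P(L-X)$ and $A_\pm=(U\pm V)/2$. The first-order conditions are $EA_\pm=\pm\gamma A_\pm$.

- If $A_+a=0$ for some $a\ne0$, perturbing $A_+$ along $va^\top$ gives $E\preceq\gamma I$.
- Likewise, if $A_-$ has rank below $r$, then $E\succeq-\gamma I$.
- Otherwise $E$ has $r$ eigenvalues $\gamma$, $r$ eigenvalues $-\gamma$, and at most one more.

Since $\operatorname{tr}E=0$, all cases give $\|E\|\le d\gamma$. Every local minimizer thus has $\ell(X)=O(\gamma^2)$, and Lemma 2 rules out spurious valleys. ∎

## Appendix D: Proofs of Lemma 6 and Theorem 8

**Proof of Lemma 6.** The first steps are the standard optimality analysis of factorized semidefinite programs [10]. We have
$$f_\gamma(U+tV)=f_\gamma(U)-4t\langle RU,V\rangle+t^2\big(\|\mathcal P(UV^\top+VU^\top)\|_F^2-2\langle R,VV^\top\rangle\big)+O(t^3).$$
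Thus $RU=0$. For any $X'=U'U'^\top$,
$$f_\gamma(U')-f_\gamma(U)=\|\mathcal P(X'-X)\|_F^2-2\langle R,X'\rangle .$$
Since $U$ is not global, $\lambda>0$. Since $\operatorname{tr}R=-d\gamma\le0$, there is also a negative eigenvalue. As $XR=0$, the nonzero eigenvalues of $R$ are eigenvalues of $X+R=L+D\succeq-\delta I$. So $\delta>0$ and $R\succeq-\delta I$.

Let $v$ be a unit eigenvector for $\lambda$, so that $U^\top v=0$. Taking $V=va^\top$ in the Hessian gives $\|Ua\|^2\ge\lambda\|a\|^2$. Hence $\operatorname{rank}U=r$, and $L+D\succeq\lambda I$ on the $(r+1)$-dimensional span of $v$ and the columns of $U$. This span meets $\ker L$ in dimension at least $r+1-k$, and $D\succeq\lambda I$ there. So $|J|\ge r-k+1$.

Finally, $RLe_j=R(R-D_jI)e_j$ and $R_{jj}=-\gamma$. For $j\in J$ this gives
$$(LRL)_{jj}=e_j^\top R(R-D_jI)^2e_j=(Re_j)^\top(R-2D_jI)(Re_j)-\gamma D_j^2\le0 .\qquad∎$$

**Proof of Theorem 8.** Put $K=2/\alpha$ and $G=[d]\setminus S$, so that $|D_j|\le K\delta$ on $G$. Implied constants depend only on $\alpha$. The hypotheses make $\epsilon$ as small as needed.

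(a) The block $R_{SS}=L_{SS}+D_{SS}-X_{SS}$ has at least $|S|-r$ eigenvalues that are at least $K\delta$. Its other eigenvalues are at least $-\delta$, and its trace is at most zero. Hence $(|S|-r)K\le r$. This proves (a) and gives $|G|\ge\alpha d/2$.

(b) Split $R=R_+-R_-$ into its positive and negative parts. Since $XR_-=0$,
$$LR_-^{1/2}=-(R_-+D)R_-^{1/2}. \tag{4}$$
For a unit vector $a$, the vector $LR_-^{1/2}a$ lies in the range of $L$. By (4), its restriction to $G$ has norm at most $(K+1)\delta^{3/2}$. Applying the spread condition and maximizing over $a$ gives
$$(LR_-L)_{jj}\le(K+1)^2\epsilon\delta^3\qquad\text{for every }j. \tag{5}$$

Suppose $D_j\ge0$. By (4), the left side of (5) is at least $(R_-^3)_{jj}+D_j^2(R_-)_{jj}$. Also $(R_-)_{jj}=\gamma+(R_+)_{jj}$, and Jensen's inequality gives $(R_-^3)_{jj}\ge((R_-)_{jj})^3$. Therefore
$$\gamma^3+D_j^2(R_+)_{jj}\le(K+1)^2\epsilon\delta^3 .$$
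This proves (b), because $\mu v_j^2\le(R_+)_{jj}$. Since $J$ is nonempty, it also gives $\gamma\le\delta/2$.

(c) Choose $j$ with $D_j=-\delta$. On the range of $L$, the functional $x\mapsto x_j$ is bounded by $\sqrt\epsilon\,\|x_{G\setminus\{j\}}\|$. So there is a vector $w$ supported on $G\setminus\{j\}$ such that $\|w\|^2\le\epsilon$ and $h=e_j-w\in\ker L$. The PSD matrix $T=R+\delta I$ satisfies $T\preceq L+D+\delta I$. Hence
$$h^\top Th\le w^\top(D+\delta I)w\le(K+1)\epsilon\delta,\qquad w^\top Tw\le\epsilon(\lambda+\delta).$$
It follows that
$$\delta/2\le\delta-\gamma=T_{jj}\le2h^\top Th+2w^\top Tw\le2(K+2)\epsilon\delta+2\epsilon\lambda .$$
For small $\epsilon$ this gives $\delta\le8\epsilon\lambda$.

(d) We have $Lv=\lambda v-Dv$. By (b) and (c),
$$\|Dv\|^2\le K^2\delta^2+O(d\epsilon\delta^3/\lambda)=O(\epsilon^2+d\epsilon^4)\lambda^2\le\lambda^2/4 .$$
So $\|Lv\|\ge\lambda/2$. For $j\in J$, combining (2), (5) and (c) gives
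$$\lambda(Lv)_j^2\le(LR_+L)_{jj}\le(LR_-L)_{jj}=O(\epsilon^4\lambda^3).\qquad∎$$

## Appendix E: Proof of Theorem 9

### E.1 Part (a)

Work on the event of Appendix A. Suppose some $\Sigma$, $\gamma$ and $r$ in the stated range admit a non-global second-order point. By Theorem 8(d) and $\|Z\|=O(\sqrt d)$, there is a unit vector $a\in\mathbb R^k$ with $|z_j^\top a|=\tilde O(d^{-3/2})$ for at least $r-k+1\ge3k-2$ rows.

The same bound holds after moving $a$ to a fixed $d^{-3/2}$-net of the sphere, which has $O(d^{3(k-1)/2})$ points. A union bound over the net and the sets of rows gives probability at most
$$\tilde O\big(d^{3(k-1)/2}\,(d\cdot d^{-3/2})^{3k-2}\big)=\tilde O(d^{-1/2}).$$
Lemma 2 then excludes spurious valleys. ∎

### E.2 Part (b)

Put $m=r-k+1\le3k-3$ and $\eta=d^{-3/2}$.

**Step 1: rows near a hyperplane.** We show that, with the stated probability, there are an $m$-set $J$ and a unit vector $a$ with
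$$|z_j^\top a|\le\eta\|z_j\|\qquad(j\in J). \tag{6}$$
It suffices to treat $m\in\{3k-4,3k-3\}$, so that $m\ge k$. The points $z_j/\|z_j\|$ are independent and uniform on the sphere. Call an $m$-set *flat* if its points lie within $\eta$ of a linear hyperplane and every $k-1$ of them form a matrix with least singular value at least $\theta$.

With probability of order $\eta^{m-k+1}$, the last $m-k+1$ points of a given set lie within $\eta$ of the span of the first $k-1$. As $\eta\to0$, their conditional law tends to that of independent uniform points on the sphere of that span. In the limit, every $k-1$ of the $m$ points are almost surely linearly independent. So for a small constant $\theta$, a set is flat with probability at least $c\eta^{m-k+1}$.

Conversely, every point of a flat set is within $O(\eta)$ of the span of any $k-1$ of its points. Given $l$ points of a set, the conditional probability that it is flat is therefore $O(\eta^{m-\max(l,k-1)})$. The number $N$ of flat sets satisfies
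$$\mathbb EN\asymp d^m\eta^{m-k+1}=d^{(3k-3-m)/2},$$
$$\operatorname{Var}N\le C\,\mathbb EN\sum_{l=1}^md^{m-l}\eta^{m-\max(l,k-1)}=O\big((\mathbb EN)^2/d+\mathbb EN\big).$$
The bound $\Pr(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$ proves the claim.

**Step 2: the target.** Assume (6) and the event of Appendix A. Let $\Gamma=\sum_{i\notin J}z_iz_i^\top=d(I+o(1))$ and $W=Z\Gamma^{-1/2}$, with rows $w_i^\top$. The submatrix $\bar W$ on the rows $\bar J$ has orthonormal columns, and $\|w_i\|^2\le\epsilon=\tilde O(1/d)$. By (6), the unit vector $a'$ in the direction of $\Gamma^{1/2}a$ satisfies $|w_j^\top a'|\le(1+o(1))\eta\|w_j\|$ on $J$.

For a unit vector $y\in\mathbb R^k$ and $t>0$, both chosen later, take
$$L=W\big(t(I-yy^\top)+yy^\top\big)W^\top .$$
This has the form $Z\Sigma Z^\top$ with $\Sigma\succ0$. Let the columns of $B$ be an orthonormal basis of $y^\perp$, and put
$$F=\bar WB,\qquad u=\bar Wy,\qquad Q=I-FF^\top,\qquad a_j=B^\top w_j,\qquad c_j=y^\top w_j .$$
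Then $L_{\bar J\bar J}=tFF^\top+uu^\top$ and $b_j=tFa_j+c_ju$.

**Step 3: the reduced problem.** A chart of $\mathcal M_{k-1}$ is
$$Y=tFF^\top+T+H(tI+A)^{-1}H^\top,\qquad T=FAF^\top+HF^\top+FH^\top,$$
with $A$ symmetric, $tI+A\succ0$ and $F^\top H=0$. The loss $\|\mathcal P(L_{\bar J\bar J}-Y)\|_F^2$ is smooth in $(A,H,1/t)$. At $1/t=0$ it is the quadratic $\|\mathcal P(uu^\top-T)\|_F^2$.

This quadratic is strictly convex. Indeed $QTQ=0$, so a diagonal $T$ vanishes by the invertibility of $Q\circ Q$. Let $(A,H)$ now denote its minimizer and let $R_\infty=\mathcal P(uu^\top-T)$. By the implicit function theorem, for large $t$ there is a strict local minimizer $(A_t,H_t)\to(A,H)$, with residual $R_t\to R_\infty$.

The first-order condition says that $R_t$ annihilates the range of $Y$, that is, $R_t\big(F(tI+A_t)+H_t\big)=0$. Hence $R_\infty F=0$ and $R_tb_j=R_t\big(c_ju-H_t(I+A_t/t)^{-1}a_j\big)$. As $R_t$ is symmetric,
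$$b_j^\top R_tb_j\longrightarrow x_j^\top R_\infty x_j,\qquad x_j=c_ju-Ha_j. \tag{7}$$

Write $R_\infty=uu^\top-T-\Delta$ with $\Delta$ diagonal. From $R_\infty F=0$ we get
$$R_\infty=uu^\top-Q\Delta Q,\qquad H=-Q\Delta F .$$
Since $R_\infty$ has zero diagonal, the diagonal of $\Delta$ is $(Q\circ Q)^{-1}(u\circ u)$. It depends continuously on $y$ alone, and $\Delta_{ii}=u_i^2+O(\epsilon^2)$ by (3). We can now write $x_j=\beta_ju+h_j$, where
$$\beta_j=w_j^\top\phi(y),\qquad\phi(y)=y+(I-yy^\top)\bar W^\top\Delta u,\qquad h_j=(I-\bar W\bar W^\top)\Delta Fa_j .$$
Since $Qx_j=x_j$ and $h_j\perp u$,
$$x_j^\top R_\infty x_j=\beta_j^2-x_j^\top\Delta x_j. \tag{8}$$

**Step 4: the sign.** The vector $\phi(y)-y$ is orthogonal to $y$ and has norm $O(\epsilon)$. The map $\phi/\|\phi\|$ of the sphere is therefore homotopic to the identity, and hence onto. Choose $y$ with $\phi(y)$ parallel to $a'$. Then for $j\in J$,
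$$\beta_j^2\le(1+o(1))d^{-3}\|w_j\|^2,\qquad\|a_j\|=(1-o(1))\|w_j\| .$$

Fix $j\in J$. Put $y'=Ba_j/\|a_j\|$, $\zeta_i=\sqrt d\,w_i^\top y$ and $\zeta_i'=\sqrt d\,w_i^\top y'$. The vectors $y,y'$ are orthonormal, and the moment estimates of Appendix A hold uniformly over such pairs. They give $\bar W^\top\Delta\bar Wy'=(y'+o(1))/d$, so
$$(h_j)_i=\|a_j\|\,d^{-3/2}\big((\zeta_i^2-1)\zeta_i'+o(1)\sqrt d\,\|w_i\|\big).$$
For independent standard normal variables, $\mathbb E\,\zeta^2(\zeta^2-1)^2\zeta'^2=15-6+1=10$. Consequently
$$h_j^\top\Delta h_j=(10+o(1))d^{-3}\|w_j\|^2 .$$
Since $\|\Delta\|=O(\epsilon)$ and $\|h_j\|=O(\epsilon)\|w_j\|$, the other terms of $x_j^\top\Delta x_j$ are $\tilde O(d^{-7/2})\|w_j\|^2$. By (8),
$$x_j^\top R_\infty x_j\le(-9+o(1))d^{-3}\|w_j\|^2<0 .$$
By (7), condition (1) holds for large $t$ with $q=k-1$ and all $\sigma_j=1$. Lemma 4 gives a spurious valley at width $k-1+m=r$. ∎

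## Appendix F: Proof of Theorem 5

Theorem 9(a) covers $4k-3\le r\le(1-\alpha)d$ for any fixed $\alpha$. By Lemma 2, it remains to exclude non-global second-order points at larger and smaller widths.

### F.1 Widths $r>(1-\alpha)d$

Let $N$ be a symmetric $k\times k$ matrix with positive trace. Its top eigenvalue $\mu$ is positive, and all its eigenvalues exceed $-k\mu$. So $z^\top Nz>0$ on a cone of fixed aperture around the top eigenvector. By Appendix A there is $c=c(k)>0$ such that, w.h.p., every such $N$ has $z_j^\top Nz_j>0$ for at least $cd$ rows. Take $\alpha=c/2$.

At a non-global second-order point, put $N=Z^\top RZ$. By (2), at most $\alpha d+k<cd$ rows have $z_j^\top Nz_j>0$. It suffices to show that $\operatorname{tr}N=\langle R,L\rangle>0$.

Let $E=\mathcal P(L-X)=R+\gamma I$, which is nonzero. Since $EU=\gamma U$ and $\operatorname{rank}U=r$, we have $\gamma\le\|E\|_F/\sqrt r$. Let $Q$ project onto $\ker L$. We use the certificate of Saunderson et al. [15],
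$$\Xi=Q\mathcal D(\nu)Q,\qquad\nu=(Q\circ Q)^{-1}\mathbf 1 .$$
It has unit diagonal and $\Xi L=0$. By (3), it is PSD and $\|\Xi-I\|_F\le\sqrt k+6\epsilon\sqrt d\le\sqrt k+1$. Then
$$0\le\langle\Xi,X-L\rangle=\operatorname{tr}(X-L)-\langle\Xi-I,E\rangle,$$
and therefore
$$\langle R,L\rangle=\langle R,L-X\rangle=\|E\|_F^2+\gamma\operatorname{tr}(X-L)\ge\|E\|_F^2\Big(1-\frac{\sqrt k+1}{\sqrt r}\Big)>0 .$$

### F.2 Widths $k\le r\le4k-4$

Here $k\ge2$. Vectors with the small coordinates required by Theorem 8(d) can now exist in the range of $L$. We locate $Lv$ precisely enough to show that it is not one of them.

Rescale so that $L=W\Gamma W^\top$, with $W=Z(Z^\top Z)^{-1/2}$ and $\Gamma=Z^\top Z/d=\sum_a\Lambda_a\theta_a\theta_a^\top$. With random signs, $\Theta=[\theta_1,\dots,\theta_k]$ is Haar orthogonal and independent of $(W,\Lambda)$. The following properties involve only $(W,\Lambda)$. They hold w.h.p. by Appendix A, the law of large numbers and the central limit theorem.

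- The range of $W$ is $(1/2,\epsilon)$-spread with $\epsilon=\tilde O(1/d)$. In particular $\|w_i\|^2\le\epsilon$.
- $\sum_i\|w_i\|^{-1}=O(d^{3/2})$. This uses $\mathbb E\|z\|^{-1}<\infty$ for $k\ge2$.
- $\Lambda_a=1+o(1)$, and $|\Lambda_a-\Lambda_b|\ge d^{-1/2}/\log d$ for $a\ne b$.
- For symmetric $Y$, $\sum_i(w_i^\top Yw_i)w_iw_i^\top=(2Y+\operatorname{tr}(Y)I)/d+\mathcal E(Y)$, where the linear map $\mathcal E$ has norm $\tilde O(d^{-3/2})$.

Suppose there is a non-global second-order point. Apply Theorem 8 with $\alpha=1/2$, so that $|S|=O(1)$, and let $G=[d]\setminus S$. All bounds below are uniform in $\gamma$, $\Theta$ and the point.

**Step 1: the spectrum of $R$.** A unit eigenvector $v$ of $R$ with eigenvalue $\mu\ge\delta$ satisfies $Lv+Dv=\mu v$, and $\|Dv\|=O(\delta)$ by Theorem 8(b). So $\mu$ is within $O(\delta)$ of $0$ or of some $\Lambda_a$. Since $\delta\le8\epsilon\lambda$, we get $\lambda=1+o(1)$ and $\delta=\tilde O(1/d)$.

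Write $R=R_1+R_2$, where $R_1$ collects the eigenvalues above $1/2$. Then $\|R_2\|=O(\delta)$. By the eigenvalue gaps, each eigenpair $(\mu,v)$ collected in $R_1$ has an index $a$ with
$$\mu=\Lambda_a+\tilde O(1/d),\qquad v=WW^\top v+\tilde O(1/d),\qquad W^\top v=\pm\theta_a+\tilde O(d^{-1/2}).$$
Orthogonal eigenvectors have distinct indices, which form a set $A\subset[k]$. Hence $\operatorname{rank}R_1\le k$. With $Y=W^\top R_1W$ and $Y_A=\sum_{a\in A}\Lambda_a\theta_a\theta_a^\top$,
$$R_1=WYW^\top+\tilde O(1/d),\qquad Y=Y_A+\tilde O(d^{-1/2}).$$
From now on $v$ is the top eigenvector, $a$ is its index, and $y=W^\top v=\theta_a+\tilde O(d^{-1/2})$. Note that $Yy=\lambda y+\tilde O(1/d)$.

**Step 2: the diagonal $D$.** The matrix $(R_2-D)_{GG}=(L-X-R_1)_{GG}$ has norm $O(\delta)$ and bounded rank. Its nuclear norm, and hence the $\ell_1$ norm of its diagonal, is $\tilde O(1/d)$. The same holds for $R_1-WYW^\top$. Since $(R_2)_{ii}=-\gamma-(R_1)_{ii}$,
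$$\sum_{i\in G}|D_i+\gamma+w_i^\top Yw_i|=\tilde O(1/d). \tag{9}$$

**Step 3: the vector $y$.** By Theorem 8(b), the indices in $S$ contribute $\tilde O(d^{-5/2})$ to $W^\top Dv$. On $G$, replacing $v$ by $Wy$ costs $\tilde O(d^{-2})$. Using (9) and $\gamma\le\delta$,
$$W^\top Dv=-\gamma y-\sum_{i=1}^d(w_i^\top Yw_i)w_iw_i^\top y+\tilde O(d^{-2})=-\kappa y-\mathcal E(Y_A)\theta_a+\tilde O(d^{-2}),$$
where $\kappa=\gamma+(2\lambda+\operatorname{tr}Y)/d=\tilde O(1/d)$. Multiplying $Lv+Dv=\lambda v$ by $W^\top$ yields
$$\Gamma y=(\lambda+\kappa)y+\mathcal E(Y_A)\theta_a+\tilde O(d^{-2}). \tag{10}$$
Take inner products with $\theta_b$ for $b\ne a$. Since $\lambda+\kappa=\Lambda_a+\tilde O(1/d)$ and $\|y\|^2=1-\tilde O(d^{-2})$, we obtain
$$y=\psi_{a,A}(\Theta)+\tilde O(d^{-3/2}),\qquad\psi_{a,A}(\Theta)\triangleq\theta_a+\sum_{b\ne a}\frac{\theta_b^\top\mathcal E(Y_A)\theta_a}{\Lambda_b-\Lambda_a}\,\theta_b .$$
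For $j\in J$, Theorem 8(d) gives $w_j^\top\Gamma y=(Lv)_j=\tilde O(d^{-2})$. Together with (10), this shows that
$$|w_j^\top\psi_{a,A}(\Theta)|=\tilde O(d^{-2})\qquad\text{for some }j,\ a,\ A. \tag{11}$$

**Step 4: anti-concentration.** Condition on $(W,\Lambda)$ and fix $j,a,A$. On the orthogonal group, the function $h=w_j^\top\psi_{a,A}/\|w_j\|$ differs from $h_0=w_j^\top\theta_a/\|w_j\|$ by $\tilde O(1/d)$ in $C^1$ norm.

Zero is a regular value of $h_0$. A neighborhood of its zero set is therefore covered by finitely many coordinate boxes that have $h_0$ as first coordinate. By invariance, the constants of this cover do not depend on $w_j$. In each box $\partial_1h\ge1/2$, so $\Pr(|h|\le t)=O(t)$.

Summing over $j$, $a$ and $A$, the probability of (11) is at most
$$\tilde O(d^{-2})\sum_j\|w_j\|^{-1}=\tilde O(d^{-1/2}).$$
This completes the proof. ∎
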